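\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\scc}{\mathrm{scc}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}\ }

\title{A Cut Criterion for Markov Equivalence on Path Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Manten, Casolo,
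Mogensen, and Kilbertus on E-separation in directed graphs: two graphs are
Markov equivalent exactly when they have the same strongly connected components
with the same parents, and every equivalence class has a greatest element. The
proof rests on one elementary lemma, a cyclic version of Darwiche's test for
$d$-separation. It replaces a $\sigma$-separation by two sets of nodes that
satisfy three inclusions. These inclusions mention only components and their
parents, and both directions of the theorem can be read off from them. The same
lemma gives a direct proof of the global Markov property for cyclic stochastic
differential equations.
\end{abstract}

\section{Introduction and Related Work}

Feedback is common in the systems whose causal structure one would like to
learn, from gene regulation to markets and controlled machines. A method based
on conditional independence tests can determine a causal graph only up to
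Markov equivalence, so a description of the equivalence classes tells us what
such a method can hope to find. For directed acyclic graphs and $d$-separation,
the classical description is by skeleton and v-structures \citep{verma1990}.

For processes in continuous time, one can also ask whether the past of one
coordinate is informative about the future of another. Local independence
graphs encode such asymmetric statements \citep{didelez2008}.
\citet{mogensen2020} showed that their Markov equivalence classes have greatest
elements, which can be constructed from the independence model.

A second approach tests independence between path segments of a stochastic
differential equation (SDE). \citet{manten2024} developed it for graphs whose
only cycles are self-loops, and \citet{manten2025} introduced E-separation to
allow all cycles. The main theorem of the latter paper, stated there in two
parts as Theorems~3.12 and~3.13, describes the equivalence classes of directed
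graphs and their greatest elements. Its proof has three stages. A local
separation statement (Proposition~3.10) is proved by distinguishing three ways
in which a walk can enter a strongly connected component. Two rerouting
arguments, each treating three lifted copies of an edge, then show which edges
may be added (Lemma~3.11). Finally, equivalent graphs are compared in four
steps: their components, their self-loops, the edges between components, and
the tails of those edges. We know of no other proof. Recently,
\citet{kempf2026} obtained greatest elements for mixed graphs under a different
criterion, W-separation, by means of inducing walks, potential siblings, and
potential parents.

Our approach comes from the static theory, where separation can be reduced to
disconnection. \citet{lauritzen1990} do this by moralizing an ancestral
subgraph. \citet[Theorem~4.1]{darwiche2009} instead deletes from that subgraph
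the edges leaving the conditioning set; see also \citet{fritz2023}. Our lemma
adapts this test to cycles. The principle that $\sigma$-separation sees only
components and their parents is also known: it underlies the acyclification of
\citet[Section~2.8]{forre2017}, which extends the collapsed graph of
\citet{spirtes1994}. We use none of these results as an input. We take from
\citet{manten2025} the choice of the parents of a component as a separating set.

In this paper, we show that the whole theorem follows quickly once the test is
written as three set inclusions. Compared with the original argument,
\textbf{(i)} one lemma serves both directions of the characterization;
\textbf{(ii)} walks occur only in the proof of that lemma, which involves a
single graph and no distinction between past and future;
\textbf{(iii)} the greatest element is obtained in one step, without an
edge-addition lemma; and
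\textbf{(iv)} one formula recovers it from the independence model and replaces
the four comparisons.

\section{Dynamics, Graphs, and Separation}

\xhdr{Data generating process.}
The graphs below describe systems of the form
\begin{equation}\label{eq:sde}
  \mathrm{d}X^k_t=\mu^k(X_{[0,t]})\,\mathrm{d}t
  +\sigma^k(X_{[0,t]})\,\mathrm{d}W^k_t,
  \qquad X^k_0=x^k_0,\qquad k\in V,\ t\in[0,1],
\end{equation}
with finitely many, possibly vector-valued, coordinates. The initial values and
Brownian motions are mutually independent. The coefficients are measurable and
satisfy the usual Lipschitz and linear growth bounds in the supremum norm,
uniformly in $t$. The \emph{dependency graph} has an edge $u\to v$ if $\mu^v$ or
$\sigma^v$ depends on the coordinate $u$. Only Section~\ref{sec:markov} uses
this model.

\xhdr{Graph terminology.}
A \emph{directed graph} (DG) $\cG$ consists of a finite node set $V$ and a set
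of edges in $V\times V$; self-loops are allowed. For DGs on the same nodes,
$\cG\subseteq\cG'$ denotes inclusion of the edge sets. For $A\subseteq V$, the
set $\pa^{\cG}(A)$ of \emph{parents} consists of all nodes with an edge into
$A$. It may intersect $A$. The set $\an^{\cG}(A)$ of \emph{ancestors} consists
of all nodes with a directed path, possibly trivial, to $A$. A (strongly
connected) \emph{component} is a maximal set of nodes that are ancestors of one
another, and $\scc^{\cG}(v)$ is the component of $v$. We omit superscripts when
the graph is clear.

A \emph{walk} may traverse edges in either direction, may repeat nodes, and may
be trivial. An inner position on a walk is a \emph{collider} if both adjacent
edges of the walk point to it.

\xhdr{$\sigma$-Separation.}
Let $Z$ be a set of nodes of a DG $\cH$. Call an edge $x\to y$ \emph{blocked} if
$x\in Z$ and $y\notin\scc(x)$. A walk is \emph{open} given $Z$ if its endpoints
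lie outside $Z$, it uses no blocked edge, and all its colliders lie in $\an(Z)$.
We write $A\indep^{\cH}_\sigma B\mid Z$ if no walk from $A$ to $B$ is open. This
is the usual definition, since the blockable non-colliders of a walk are its
endpoints and the tails of its edges between different components.

\xhdr{E-Separation.}
We follow \citet{manten2025}. The \emph{lifted graph} $\tilde\cG$ has a past
node $v_0$ and a future node $v_1$ for each $v\in V$. Each edge $u\to v$ of
$\cG$ gives it the edges $u_0\to v_0$, $u_0\to v_1$, and $u_1\to v_1$. Writing
$A_i=\{a_i:a\in A\}$, define for $A,B,C\subseteq V$
\[
  A\indep^{\cG}_E B\mid C
  \quad:\Longleftrightarrow\quad
  A_0\indep^{\tilde\cG}_\sigma B_1\mid C_0\cup(C_1\setminus B_1).
\]
Let $\cI^{\cG}_E$ be the set of triples $(A,B,C)$ for which this holds. The
\emph{Markov equivalence class} $[\cG]_E$ consists of the DGs $\cG'$ on $V$ with
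$\cI^{\cG'}_E=\cI^{\cG}_E$. A \emph{greatest element} is a member that contains
every member.

Both layers of $\tilde\cG$ are copies of $\cG$, and no edge leads from $V_1$ to
$V_0$. Hence the components of $\tilde\cG$ are the copies $S_0,S_1$ of the
components $S$ of $\cG$, and
\begin{equation}\label{eq:lift}
  \pa^{\tilde\cG}(S_0)=P_0,\qquad
  \pa^{\tilde\cG}(S_1)=P_0\cup P_1,\qquad
  \text{where }P=\pa^{\cG}(S).
\end{equation}

\section{Markov Equivalence through Cuts}

\subsection{Cuts and Separation}

We first restate $\sigma$-separation without walks. All proofs are in
Appendix~\ref{app:proofs}.

\begin{definition}[Cut]
Let $A,B,Z$ be sets of nodes of a DG $\cH$. A \emph{cut} for $(A,B,Z)$ is a pair
$(L,R)$ of disjoint sets, each a union of components of $\cH$, such that
\begin{equation}\label{eq:cut}
  Z\subseteq L\cup R,\qquad
  A\cup\pa(L)\subseteq L\cup Z,\qquad
  B\cup\pa(R)\subseteq R\cup Z.
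\end{equation}
\end{definition}

Each side of a cut thus receives input only from itself and from $Z$. The two
sides need not cover the graph.

\begin{lemma}[Cut criterion]\label{lem:cut}
$A\indep^{\cH}_\sigma B\mid Z$ if and only if there is a cut for $(A,B,Z)$.
\end{lemma}

\subsection{The Equivalence Classes and Their Greatest Elements}

The candidate for the greatest element gives every node all parents of its
component.

\begin{definition}[Closure]
The \emph{closure} of a DG $\cG$ is the DG $\hat\cG$ on the same nodes with
\[
  \pa^{\hat\cG}(v)=\pa^{\cG}\bigl(\scc^{\cG}(v)\bigr)
  \qquad\text{for all }v\in V.
\]
\end{definition}

The next two statements contain Theorems~3.13 and~3.12 of \citet{manten2025},
respectively.

\begin{theorem}[Characterization of Markov equivalence]\label{thm:char}
For DGs $\cG$ and $\cG'$ on $V$, the following are equivalent:
\begin{enumerate}
  \item[(a)] $\cI^{\cG}_E=\cI^{\cG'}_E$;
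  \item[(b)] $\cG$ and $\cG'$ have the same closure;
  \item[(c)] $\cG$ and $\cG'$ have the same components, and
  $\pa^{\cG}(S)=\pa^{\cG'}(S)$ for each component $S$.
\end{enumerate}
\end{theorem}

If $|S|\ge2$, then $S\subseteq\pa(S)$, so for such components it suffices to
compare $\pa(S)\setminus S$. This is how (c) appears in the original statement.

\begin{theorem}[Greatest element]\label{thm:greatest}
The closure $\hat\cG$ is the greatest element of $[\cG]_E$. Moreover, let
$u\to w$ be an edge of some $\cG'\in[\cG]_E$, and let $S=\scc(w)$. Deleting this
edge from $\cG'$ gives a member of $[\cG]_E$ if and only if one of the following
holds:
\begin{enumerate}
  \item[(i)] $u\in S\setminus\{w\}$, and $S$ is still a component after the
  deletion;
  \item[(ii)] $u\notin S$, and $\cG'$ has at least two edges from $u$ into $S$;
  \item[(iii)] $u=w$ and $|S|\ge2$.
\end{enumerate}
In particular, every sequence of such deletions starting at $\hat\cG$ stays in
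$[\cG]_E$.
\end{theorem}

For example, the graph $1\to2\rightleftarrows3\to4$ has components $\{1\}$,
$\{2,3\}$, $\{4\}$ with parent sets $\emptyset$, $\{1,2,3\}$, $\{3\}$. Its
closure adds the edge $1\to3$ and self-loops at $2$ and $3$. The class has
twelve members: each of these two loops is optional, and at least one of $1\to2$
and $1\to3$ must be present.

\subsection{The Global Markov Property}\label{sec:markov}

Although the two theorems do not need it, cuts also explain why E-separation
implies conditional independence. Fix $s,h>0$ with $s+h\le1$. As in
\citet{kempf2026}, past segments include the initial value, and future segments
are the increments $\Delta X^k=(X^k_t-X^k_s)_{t\in[s,s+h]}$.

\begin{proposition}[Global Markov property]\label{prop:markov}
Let $X$ solve \eqref{eq:sde}, with dependency graph $\cG$. For all
$A,B,C\subseteq V$,
\[
  A\indep^{\cG}_E B\mid C
  \quad\Longrightarrow\quad
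  X^A_{[0,s]}\indep\Delta X^B\mid X^C_{[0,s]},\,\Delta X^{C\setminus B}.
\]
\end{proposition}

This is Proposition~3.6 of \citet{manten2025}, whose proof uses acyclification
and results of \citet{forre2018}; see \citet{boeken2026} and \citet{kempf2026}
for extensions. We argue directly that the noises on the two sides of a cut stay
independent when the conditioning variables are revealed in causal order. The
idea is familiar as the rectangle property of two-party communication protocols
\citep{kushilevitz1997}.

\section{Discussion and Conclusion}

The proof separates two facts. In any directed graph, $\sigma$-separation
depends only on the components and their parents, as the definition of a cut
shows. The direction of time is needed only for the converse. No past node
descends from a future node, so a cut can place the entire past opposite a
single future component, and this exposes the parents of that component. Our
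results concern directed graphs. We do not address the conjecture of
\citet{manten2025} on greatest elements for E-separation in mixed graphs.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of the Cut Criterion}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Put $U=\an(A\cup B\cup Z)$.

\emph{`$\Leftarrow$':}
Let $(L,R)$ be a cut. The set $L\cup R$ contains $A\cup B\cup Z$ and its own
parents, so it contains $U$. An open walk from $A$ to $B$ stays in $U$, because
following its arrows from any position leads to a collider or an endpoint. It
starts in $A\setminus Z\subseteq L$ and ends in $B\setminus Z\subseteq R$, so it
uses an edge between $L$ and $R$. This edge joins different components, and its
tail is in $Z$ by \eqref{eq:cut}. It is therefore blocked, a contradiction.

\emph{`$\Rightarrow$':}
Let $\cH'$ be the subgraph induced on $U$ with the blocked edges removed. Let
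$L$ be the set of nodes joined to $A\setminus Z$ by a walk in $\cH'$, and let
$R=U\setminus L$. The set $U$ contains its own parents, and every edge of $\cH$
between $L$ and $R$ is blocked. Hence $L$ and $R$ are unions of components, and
all of \eqref{eq:cut} holds except possibly $B\subseteq R\cup Z$.

If this inclusion fails, then $\cH'$ has a walk from $A\setminus Z$ to
$B\setminus Z$. Choose one with the fewest colliders. It is not open in $\cH$,
so it has a collider $c\notin\an(Z)$. Since $c\in U$, there is a directed path
in $\cH$ from $c$ to $A$ or to $B$; by symmetry, say to $A$. This path stays in
$U$ and avoids $Z$, so it lies in $\cH'$ and ends in $A\setminus Z$. Replace the
part of the walk before this collider by the reverse of the path. The new walk
has fewer colliders, a contradiction.
\end{proof}

\subsection{Proofs of the Theorems on Markov Equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
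\emph{(c)$\Rightarrow$(a):}
By \eqref{eq:lift}, the two lifted graphs have the same components with the same
parents. They therefore have the same cuts, and Lemma~\ref{lem:cut} gives (a).

\emph{(a)$\Rightarrow$(b):}
Fix $v\in V$, and put $S=\scc^{\cG}(v)$ and $P=\pa^{\cG}(S)=\pa^{\hat\cG}(v)$.
It suffices to show that
\begin{equation}\label{eq:recover}
  P\text{ is the least set }C\subseteq V\text{, under inclusion, with }
  (V\setminus C)\indep^{\cG}_E\{v\}\mid C.
\end{equation}
By Lemma~\ref{lem:cut}, this separation means that $\tilde\cG$ has a cut for
$((V\setminus C)_0,\{v_1\},Z)$, where $Z=(C_0\cup C_1)\setminus\{v_1\}$.

In any such cut $v_1\in R$, so $S_1\subseteq R$ and
$P_0\subseteq\pa(R)\subseteq R\cup Z$. The set $(V\setminus C)_0$ misses $Z$, so
it lies in $L$ and also misses $R$. Thus $P\subseteq C$.

For $C=P$, take $R=S_1$ and let $L$ consist of the nodes that cannot be reached
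from $v_1$ by a directed path. Then $L$ misses $R$ and contains $V_0$. It also
contains its own parents, so it is a union of components. By \eqref{eq:lift},
$Z=\pa(R)\setminus\{v_1\}$. This gives the last two inclusions in
\eqref{eq:cut}. For the first, every node of $Z$ is an ancestor of $v_1$, and an
ancestor of $v_1$ outside $L$ lies in $\scc(v_1)=R$. So $(L,R)$ is a cut, which
proves \eqref{eq:recover}.

\emph{(b)$\Rightarrow$(c):}
We have $\cG\subseteq\hat\cG$, and $u\in\an^{\cG}(v)$ for every edge $u\to v$ of
$\hat\cG$. So $\cG$ and $\hat\cG$ have the same ancestor relation and the same
components. By the definition of $\hat\cG$, each component also has the same
parents in both. Thus every DG satisfies (c) together with its closure, and the
implication follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greatest}]
We have just seen that $\cG$ and $\hat\cG$ satisfy (c), so $\hat\cG\in[\cG]_E$.
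Every member of $[\cG]_E$ is contained in its own closure, which is $\hat\cG$ by
(b).

Deleting $u\to w$ leaves all components other than $S$, and their parents,
unchanged. By (c), the class is preserved exactly when $S$ remains a component
and $u$ remains a parent of $S$. For $u\in S\setminus\{w\}$, the first condition
implies the second, which gives (i). For $u\notin S$ and for $u=w$, the first
condition always holds, and the second is (ii) and (iii), respectively.
\end{proof}

\subsection{Proof of the Global Markov Property}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
All $\sigma$-algebras are completed. Attach to the nodes of $\tilde\cG$ the
variables $\xi_{v_0}=X^v_{[0,s]}$ and $\xi_{v_1}=\Delta X^v$, and to its
components the mutually independent noises
\[
  N_{S_0}=(x^S_0,W^S_{[0,s]}),\qquad N_{S_1}=(W^S_t-W^S_s)_{t\in[s,s+h]}.
\]
For $T=S_0$ or $T=S_1$, consider the equations of $S$ on the corresponding
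interval. By \eqref{eq:lift}, they form a Lipschitz equation for $\xi_T$ whose
only inputs are $N_T$ and the adapted paths $\xi_{\pa(T)\setminus T}$. Its
Picard iterates are measurable with respect to these inputs, and they converge
to $\xi_T$ in probability by the standard Lipschitz estimate. Hence
\begin{equation}\label{eq:solve}
  \xi_T\text{ is measurable with respect to }
  \sigma\bigl(N_T,\xi_{\pa(T)\setminus T}\bigr).
\end{equation}

Let $Z=C_0\cup(C_1\setminus B_1)$ and take a cut $(L,R)$ for $(A_0,B_1,Z)$. Let
$\cN_L$ and $\cN_R$ be generated by the noises of the two sides. List the
components in $L\cup R$ as $T^1,\dots,T^m$, so that edges between them point
forward. Let $\cZ_k$ be generated by the $\xi_z$ with
$z\in Z\cap(T^1\cup\dots\cup T^k)$. We show by induction that
$\cN_L\indep\cN_R\mid\cZ_k$ and, for $k\ge1$, that $\xi_{T^k}$ is determined by
$\cZ_{k-1}$ and the noise of its own side.

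The case $k=0$ is the independence of the noises. Let $k\ge1$ and, by symmetry,
$T^k\subseteq L$. Every parent of $T^k$ outside $T^k$ lies in $L\cup Z$ and in
an earlier component. By \eqref{eq:solve} and induction, $\xi_{T^k}$ is
measurable with respect to $\cN_L\vee\cZ_{k-1}$. For every event $F\in\cN_R$ it
follows that
\[
  \mathbb{P}(F\mid\cN_L\vee\cZ_k)
  =\mathbb{P}(F\mid\cN_L\vee\cZ_{k-1})
  =\mathbb{P}(F\mid\cZ_{k-1}).
\]
The right side is $\cZ_k$-measurable, so $\cN_L\indep\cN_R\mid\cZ_k$.

Finally, \eqref{eq:cut} shows that $\cZ_m=\sigma(\xi_Z)$, that $\xi_{A_0}$ is
$(\cN_L\vee\cZ_m)$-measurable, and that $\xi_{B_1}$ is
$(\cN_R\vee\cZ_m)$-measurable. Therefore $\xi_{A_0}\indep\xi_{B_1}\mid\xi_Z$.
\end{proof}

\end{document}
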